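# Weak Factors in an Unknown Network: A Sharp Threshold for Panels with Non-Gaussian Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study factor models with $n/T\to c\in(0,\infty)$, loadings of order $n^{-1/2}$, and idiosyncratic terms that follow a stable structural vector autoregression. The $n\times n$ coefficient matrices, which we call the network, are unknown and have bounded absolute row and column sums. Second moments do not identify the factors in this class. We show that i.i.d. non-Gaussian shocks with four moments do, provided that the factors are strong enough. Strength is measured on impact, after the sizeable links of the network are undone. The threshold is an explicit function of $c$ and the Fisher information $\mathcal I$ of the shocks.

Above the threshold, a procedure that uses only bounds on the parameters counts the factors consistently. It also estimates factors and loadings with correlation bounded away from zero. Below the threshold, for smooth densities with more than four moments, there is a prior on loadings and networks under which no test consistently detects the factor and every estimator is asymptotically orthogonal to it. The threshold exceeds the one for independent noise by at most $\mathcal I^{-2}$.

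## 1 Introduction

In many macroeconomic and financial panels, the leading sample covariance eigenvalues are not much larger than the others. Onatski (2012), whose working paper version we follow, describes such data by weak factors asymptotics. In the model

$$X_t=LF_t+e_t,\qquad t=1,\dots,T, \tag{1}$$

the $n\times k$ loading matrix keeps $L'L$ bounded while $n/T\to c$. He shows that the principal components (PC) estimator is then inconsistent. Below a threshold that depends on the idiosyncratic correlation, it is asymptotically orthogonal to the truth.

This paper takes up a question that comes before the choice of an estimator: can a weak factor be told apart from idiosyncratic correlation at all? Let $F_t$ and $\varepsilon_t$ be standardized white noises, let the loadings be of order $n^{-1/2}$, and compare

$$X_t=LF_t+\varepsilon_t\qquad\text{with}\qquad X_t=(I_n+LL')^{1/2}\varepsilon_t. \tag{2}$$

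The first economy has a common shock. The second has only idiosyncratic shocks, which spill over through many small links. Their autocovariances coincide, and both meet the usual summability condition on idiosyncratic covariances. With Gaussian shocks they have the same distribution.

Onatski identifies the loading space by assuming that it is a leading eigenspace of the population covariance, and argues that some such convention is unavoidable. A convention of this kind cannot separate the two economies in (2). Yet their difference is the subject of the debate on aggregate versus sectoral shocks (Foerster et al., 2011; Acemoglu et al., 2012). It is also a version of Manski's (1993) reflection problem.

Our results concern idiosyncratic terms that satisfy

$$W_0e_t+W_1e_{t-1}+\dots+W_pe_{t-p}=\varepsilon_t. \tag{3}$$

The system is stable, and the unknown matrices $W_j$ have bounded absolute row and column sums. The $\varepsilon_{it}$ are i.i.d. and non-Gaussian, with unit variance, four moments and an unknown distribution. For Fisher information $\mathcal I>1$, define

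$$d^*(c,\mathcal I)=\frac1{\mathcal I}\max_\theta\left\{\sqrt{c-2(\mathcal I-1)\theta^2}-2\theta-\mathcal I\theta^2\right\}, \tag{4}$$

where $\theta$ ranges over the values for which the root is real. Put $d^*(c,\infty)=0$.

Theorem 1 shows that factors whose strength, defined in Section 2, exceeds $d^*$ can be counted consistently, however many outlying eigenvalues the network itself produces. They can also be estimated with non-vanishing correlation. Theorem 2 shows that, for smooth densities with more than four moments, $d^*$ cannot be lowered uniformly over networks. Both results hold for every $c$, including $c>1$. Neither requires the Kronecker covariance structure or the eigenvector condition of Onatski's analysis.

The argument rests on the following observation. Once the sizeable links are undone, each series equals its own shock plus a small perturbation. A nonlinear transformation whose derivative has mean zero does not respond to that perturbation to first order. It therefore supplies a proxy for the unit's own shock, free of both common shocks and spillovers. The squared correlation of the proxy with the shock can be brought arbitrarily close to $1-1/\mathcal I$.

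The closest earlier work concerns entrywise transformations of spiked matrices. Lesieur et al. (2015) and Perry et al. (2018) showed that Fisher information governs the threshold when the noise entries are independent. Jung et al. (2021, 2023) analyze transformed PC in each of the two models in (2), with a known symmetric density. They attain the threshold $\sqrt c/\mathcal I$ in the first model. In their setting, the null of no signal is independent noise, whereas our null contains the second model and every other admissible network.

Zhang and Mondelli (2024) find the estimation limit for Gaussian noise with a known Kronecker covariance. Yang et al. (2026) and Du et al. (2026) reach sharp thresholds by combining several views of a spike in one matrix, as one of our steps does.

Identification through non-Gaussianity goes back to independent component analysis (Comon, 1994). For fixed $n$, see Bonhomme and Robin (2009) on factor models and Schkoda et al. (2024) on latent confounders. Auddy and Yuan (2023) estimate an unrestricted mixing matrix at the optimal rate $\sqrt{n/T}$, which does not vanish here. Removing the linear part of a nonlinearity is the device behind Hyvärinen's (1999) fixed-point algorithm. We know of no earlier sharp threshold for separating weak factors from an unknown network.

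Section 2 gives the assumptions and the positive result. Section 3 gives the matching negative result, and Section 4 concludes. The proofs are in the Technical Appendix.

## 2 Estimation above the threshold

We consider a sequence of models (1), (3) indexed by $n$. The integers $k\ge0$ and $p\ge0$, the constant $M$, and the distributions of $\{F_t\}$ and $\varepsilon_{it}$ do not depend on $n$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

**Assumption 1:**

i) $n/T\to c\in(0,\infty)$;

ii) $\{F_t\}$ is strictly stationary and ergodic, with $\mathbb EF_t=0$, $\mathbb EF_tF_t'=I_k$ and $\mathbb E|F_t|^4<\infty$;

iii) $L$ is nonrandom, and its rows have norm at most $M/\sqrt n$.

**Assumption 2:**

i) each $W_j$ is nonrandom, with absolute row and column sums at most $M$;

ii) $(\sum_jW_jz^j)^{-1}=\sum_{j\ge0}A_jz^j$ with $\|A_j\|\le Me^{-j/M}$, and $e_t=\sum_{j\ge0}A_j\varepsilon_{t-j}$.

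**Assumption 3:** The $\varepsilon_{it}$ are i.i.d. and independent of $\{F_t\}$, with mean zero, unit variance and finite fourth moment.

Onatski motivates his model by an input-output economy in the spirit of Forni and Lippi (2001). Outputs satisfy $\mathsf WX_t=\beta F_t+u_t$, where $\mathsf W$ has unit diagonal and the $u_{it}$ are independent productivity processes. His Kronecker structure requires all sectors to share the same dynamics. Assumption 2 lets each $u_{it}$ follow its own AR($p$). It holds if these autoregressions are uniformly stable, their innovation variances are bounded away from zero and infinity, and the off-diagonal absolute row and column sums of $\mathsf W$ are bounded by a number below one.

We use the definition

$$\mathcal I=\sup_\varphi\frac{(\mathbb E\varphi'(\varepsilon_{it}))^2}{\mathbb E\varphi^2(\varepsilon_{it})}, \tag{5}$$

with the supremum over compactly supported $C^1$ functions for which the denominator is positive. It equals $\int f'^2/f$ if the shocks have an absolutely continuous density $f$, and is infinite otherwise (Huber, 1981, Chapter 4). We have $\mathcal I\ge1$, with equality only for Gaussian shocks.

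To define strength, put $\tau=(\log n)^{-8}$. Let $\bar W$ be obtained from $W_0$ by the entrywise map $x\mapsto\operatorname{sign}(x)(|x|-\tau)_+$. Thus $\bar W$ keeps the sizeable contemporaneous links. Let $\Omega$ be the covariance matrix of the one-step linear prediction error of $F_t$. The *strengths* $d_1\ge\dots\ge d_k$ are the $k$ largest eigenvalues of

$$\bar WL\Omega L'\bar W'. \tag{6}$$

The cutoff does not matter in the leading case. Suppose $W_0$ is the sum of a matrix with boundedly many bounded entries in each row and column, and a matrix with entries $O(1/n)$. Then $\bar W$ differs from the first summand by $o(1)$ in norm. If that summand is $\sigma^{-1}I_n$ and the factors are white noise, the strengths are asymptotically the eigenvalues of $L'L/\sigma^2$, as in Onatski's analysis.

Let $F$ be the $T\times k$ matrix with rows $F_t'$.

**Theorem 1:** *Fix $J>1$, $d_0>d^*(c,J)$ and $\alpha>0$. There are a constant $\bar C$ and randomized estimators $\hat k,\hat L,\hat D,\hat F$, constructed from the data and $(c,p,M,J,d_0,\alpha)$ only, with the following properties. Let Assumptions 1–3 hold with $\mathcal I>J$, and let $q\le k$ be such that $d_j\ge d_0$ for $j\le q$. Then, with probability tending to one:*

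*i) $q\le\hat k\le k$.*

*If $q=k\ge1$, there is a random orthogonal matrix $O$ such that, with probability tending to one:*

*ii) $\|\hat L\|\le\bar C$, $\ \|L'\hat L-L'LO\|\le\alpha$ and $\|\hat D-O'L'LO\|\le\alpha$;*

*iii) $\|\hat F\|\le\bar C\sqrt T$ and $\|(F'F)^{-1}F'\hat F-O\|\le\alpha$.*

The theorem holds along every admissible sequence of loadings and networks, and hence uniformly over them. By part i), an economy with no common shock is found to have none. For small $\alpha$, parts ii) and iii) imply that all canonical correlations between estimated and true loadings, and between estimated and true factors, stay away from zero. The eigenvalues of $L'L$ are estimated to any prescribed accuracy.

The function $d^*(c,\cdot)$ is continuous on $(1,\infty)$ and tends to zero at infinity. Therefore, for every non-Gaussian distribution in Assumption 3 and every $d_0>d^*(c,\mathcal I)$, the theorem applies with some $J$. The shocks need not have a density.

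The procedure first learns the sizeable links by making the residuals as non-Gaussian as possible, and then forms the proxies. Next, it extracts the outlying eigenvectors of a matrix that combines residuals and proxies. There may be unboundedly many of them, and they mix common shocks with spillovers. Still, they yield a space of dimension $o(n)$ that overlaps with the loadings. On so small a space, a small reserved part of the sample suffices to estimate the variance due to idiosyncratic shocks and subtract it.

## 3 Impossibility below the threshold

For the converse we strengthen Assumption 3.

**Assumption 3a:** Assumption 3 holds, and $\mathbb E|\varepsilon_{it}|^{\bar q}<\infty$ for some $\bar q>4$. The shocks have a positive non-Gaussian density $f$, and the first three derivatives of $\psi=-f'/f$ exist and are bounded.

For a unit vector $u$, consider the economy

$$X_t=\sqrt d\,uF_t+(I_n+\theta uu')\varepsilon_t,\qquad F_t\ \text{i.i.d. }N(0,1). \tag{7}$$

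Let $P_0$ be the distribution of the data when $X_t=\varepsilon_t$.

**Theorem 2:** *Let Assumptions 1 i) and 3a hold, and let $0<d<d^*(c,\mathcal I)$. There are constants $\theta$ and $M$ and a sequence of priors for $u$ on whose supports (7) satisfies Assumptions 1–3 with strength $d+o(1)$. Under the resulting mixture $P_1$:*

*i) the distribution of the data is contiguous to $P_0$, so every test whose size under $P_0$ tends to zero has power tending to zero;*

*ii) all unit-length estimators $\hat u\in\mathbb R^n$ and $\hat F\in\mathbb R^T$ satisfy $\hat u'u\overset p\to0$ and $\hat F'F/\sqrt T\overset p\to0$.*

Thus $d^*$ is the exact threshold in the minimax sense. Above it, consistent detection is possible for every $M$. Below it, consistent detection fails for all sufficiently large $M$. Particular networks may be more favorable.

The least favorable network has $\theta<0$. It damps idiosyncratic variation in exactly the direction in which the factor adds variation. With Gaussian shocks, a network can imitate a factor of any bounded strength, as (2) shows. With non-Gaussian shocks, spillovers leave a trace in the covariance between the data and the proxies. The term $2(\mathcal I-1)\theta^2$ in (4) measures that trace.

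The choice $\theta=0$ corresponds to independent noise. Our proof then gives impossibility below $\sqrt c/\mathcal I$, the level attained by Jung et al. (2021). Formula (4) implies

$$\frac{\sqrt c}{\mathcal I}<d^*(c,\mathcal I)\le\frac{\sqrt c}{\mathcal I}+\frac1{\mathcal I^2}.$$

In particular, strength above $1+\sqrt c$ suffices under any fixed departure from normality, however small. Table 1 evaluates the two thresholds.

**Table 1:** Thresholds with an unknown network and with independent noise.

| | $\mathcal I\downarrow1$ | $\mathcal I=1.25$ | $\mathcal I=2$ | $\mathcal I=5$ | $\mathcal I=\infty$ |
|---|---|---|---|---|---|
| $c=2$, unknown network | 2.41 | 1.69 | 0.89 | 0.31 | 0 |
| $c=2$, independent noise | 1.41 | 1.13 | 0.71 | 0.28 | 0 |
| $c=0.5$, unknown network | 1.71 | 1.05 | 0.49 | 0.16 | 0 |
| $c=0.5$, independent noise | 0.71 | 0.57 | 0.35 | 0.14 | 0 |

Onatski's simulations use $c=2$, and he reports that standardized $t_5$ and $\chi^2_1$ shocks hardly change the behavior of PC. They do change what can be learned. For $t_5$ shocks, $\mathcal I=1.25$ and both theorems apply. For $\chi^2_1$ shocks, $\mathcal I=\infty$, so a factor of any fixed positive strength can be separated from the network.

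## 4 Conclusion

Under weak factors asymptotics, i.i.d. non-Gaussian idiosyncratic shocks separate common shocks from their imitations by an unknown summable network. For smooth densities, (4) is the exact worst-case strength at which this becomes possible.

Our estimators are designed to locate that boundary. Their first step is a nonconvex search, their tuning is asymptotic, and we have not studied them by simulation. We do not claim that their correlation with the truth is the largest possible. The proofs use independence of the shocks, which excludes common stochastic volatility.

## Technical Appendix

### A. Preliminaries

We abbreviate "with probability tending to one" to w.h.p. The symbols $\lesssim$ and $O(\cdot)$ hide constants that may depend on anything fixed as $n\to\infty$. We use three known results.

**(T1)** (Yin et al., 1988.) An $n\times m$ matrix of i.i.d. centered entries with variance $\sigma^2$ and four moments has norm $\sigma(\sqrt n+\sqrt m)+o_p(\sqrt n)$ when $n/m$ has a positive finite limit.

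**(T2)** (Efron–Stein inequality.) If $h$ is a function of independent variables and $h_j$ does not depend on the $j$-th, then $\operatorname{Var}h\le\sum_j\mathbb E|h-h_j|^2$.

**(T3)** (Tropp, 2016.) For independent random vectors $R_t\in\mathbb R^n$,
$$\mathbb E\Big\|\sum_tR_tR_t'\Big\|\lesssim\Big\|\sum_t\mathbb ER_tR_t'\Big\|+\log n\cdot\mathbb E\max_t|R_t|^2.$$

For $J>1$ and $d>0$, put

$$\Delta(s,\theta)=\begin{pmatrix}s&\sqrt{J-1}\,\theta\\ \sqrt{J-1}\,\theta&0\end{pmatrix},\qquad \mathcal C=\{\Delta(s,\theta):s\ge2\theta+J\theta^2+Jd\}.$$

**Lemma 1:** *Let $\Delta$ be the element of $\mathcal C$ of least Frobenius norm, and let $\chi=\operatorname{tr}\Delta^2$. The constraint binds at $\Delta$, the matrix $I_2+\Delta$ is positive definite, and $\operatorname{tr}(\Delta\tilde\Delta)\ge\chi$ for all $\tilde\Delta\in\mathcal C$. Moreover, $\chi>c$ if $d>d^*(c,J)$, and $\chi<c$ if $d<d^*(c,J)$.*

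*Proof.* The set $\mathcal C$ is closed and convex and excludes zero. This gives the first and third claims. The second follows from $\det(I_2+\Delta)=(1+\theta)^2+Jd>0$. The ball of radius $\sqrt c$ meets $\mathcal C$ exactly when $\sqrt{c-2(J-1)\theta^2}\ge2\theta+J\theta^2+Jd$ for some $\theta$, that is, when $d\le d^*$. If $d<d^*$, it meets the relative interior of $\mathcal C$, so $\chi<c$. ∎

### B. Proof of Theorem 1

Take $\Delta$ and $\chi$ from Lemma 1 with $d=d_0$, and put $b=\sqrt{1-1/J}$. Choose $\delta\in(0,1/9)$ with $c'=c/(1-9\delta)<\chi$. The letters $C$ and $\kappa$ denote positive constants determined by $(c,p,M,J,d_0)$.

Split the dates, in order, into a pilot block, a centering block, a main block and seven check blocks. Each block other than the main one has $\lfloor\delta T\rfloor$ dates. Averages and arrays on a block omit its first and last $\ell=\lceil\log^2n\rceil$ dates. Dropping lags beyond $\ell$ changes these arrays by less than any power of $n$, and makes them depend only on shocks dated in the block. On events where a construction is undefined, define it arbitrarily.

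#### B.1 The sizeable links

For $w\in\mathbb R^{n(p+1)}$, let $\hat\phi_w$ be the empirical characteristic function of $w'(X_t',\dots,X_{t-p}')'$ on the pilot block. Put $h=\tau^3$. Call $U=(U_0,\dots,U_p)$ feasible if it satisfies Assumption 2 i), $\|U_0^{-1}\|\le M$, and each row $w$ satisfies $|\hat\phi_w(h^3)-e^{-h^6/2}|\le h^8$.

Let $\tilde W$ be a feasible matrix maximizing the minimum, over its rows, of

$$\hat{\mathcal D}(w)=\max_{h\le s\le1/h}s^{-3}|\hat\phi_w(s)-e^{-s^2/2}|.$$

This is a sample version of the Fourier distance of Gabetta et al. (1995). Change the sign of row $w_i$, $i\ge2$, if doing so reduces $\max_{0\le s\le1/h}|\hat\phi_{w_i}(s)-\hat\phi_{w_1}(s)|/(1+s)$. Finally, obtain $\hat W$ by thresholding $\tilde W_0$ as in the definition of $\bar W$, leaving the other $\tilde W_j$ unchanged.

**Lemma 2:** *W.h.p. the shocks and the rows of $W=(W_0,\dots,W_p)$ can be relabeled by a signed permutation, determined by the pilot block, so that:*

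*a) the rows of $\hat W-W$ have norm $O(\sqrt\tau)$, and $\|\hat W_0-\bar W\|=O(\sqrt\tau)$;*

*b) given the pilot block, the later shocks are i.i.d. with the law of $\varepsilon_{11}$ or of $-\varepsilon_{11}$;*

*c) the empirical distribution of the pilot residuals from the first row of $\tilde W$ converges weakly, in probability, to that law.*

*Proof.* Let $\mathbf e_t$ stack $e_t,\dots,e_{t-p}$, and let $\phi_w$ be the characteristic function of $w'\mathbf e_t$. We claim that

$$\sup_{\|w\|_1\le(p+1)M,\ |s|\le1/h}|\hat\phi_w(s)-\phi_w(s)|=O_p(n^{-1/5}). \tag{8}$$

Removing the factors costs $O_p(h^{-1}n^{-1/2})$. After truncating the lags, split the dates into $\ell+p+1$ residue classes, within which the $\mathbf e_t$ are i.i.d. Symmetrization and the contraction inequality bound the expected supremum for a class by $O(h^{-1})$ times the expected maximum of $n(p+1)$ Rademacher averages. Each average has $L^4$ norm $O(\sqrt{\ell/n})$. The bound is therefore $O(h^{-1}n^{1/4}\sqrt{\ell/n})$, which proves (8).

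Let $\phi$ be the characteristic function of a shock. Then $\mathcal D=\sup_{s>0}s^{-3}|\phi(s)-e^{-s^2/2}|$ lies in $(0,\infty)$. The ratio equals $|\mathbb E\varepsilon_{11}^3|/6+O(s)$ near zero and is at most $2s^{-3}$ everywhere. Hence, w.h.p., $W$ is feasible and all its rows have $\hat{\mathcal D}\ge\mathcal D-O(h)$.

For a row $w$ of a feasible matrix, let $v$ list the coefficients of $w'\mathbf e_t$ on all current and past shocks. Since $|v|=O(1)$, the third absolute moment of $w'\mathbf e_t$ is bounded. Feasibility then gives $|v|^2=1+O(h^2)$. Comparing products term by term,

$$|\phi_w(s)-e^{-|v|^2s^2/2}|\le\mathcal Ds^3\sum_j|v_j|^3,$$

so $\hat{\mathcal D}(w)\le\mathcal D\|v\|_\infty+O(h)$. For each row of $\tilde W$, it follows that $v$ is within $O(\sqrt h)$ of a signed coordinate vector.

The contemporaneous coefficients form the matrix $\tilde W_0A_0$, whose singular values are at least $M^{-2}$. The coordinates selected by the rows must therefore be contemporaneous and distinct. Relabel accordingly. Multiplying $\tilde W(z)W(z)^{-1}-I_n$ by $W(z)$ shows that the rows of $\tilde W-W$ are $O(\sqrt h)$.

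Thresholding moves a row by at most $\sqrt{M\tau}$. The matrix $\hat W_0-\bar W$ has at most $2M/\tau$ nonzero entries in each row and column, each of size $O(\sqrt h)$. This proves a).

Finally, $|\phi_{w_i}(s)-\phi(\pm s)|\lesssim|s|\sqrt h$. If the shocks are asymmetric, the sign rule thus makes all signs agree w.h.p. If they are symmetric, the signs do not affect their law. This proves b), and c) follows from (8). ∎

Relabeling does not change the strengths. The residuals $y_t=\sum_j\hat W_jX_{t-j}$ satisfy

$$y_t=\varepsilon_t+\sum_{j\ge0}B_j\varepsilon_{t-j}+\xi_t,\qquad\xi_t=\sum_{j\le p}\hat W_jLF_{t-j}. \tag{9}$$

Here $\|B_j\|\le Ce^{-j/M}$, and the rows of $\mathbf B=(B_0,B_1,\dots)$ have norm at most $\eta=O(\log^{-4}n)$. The operator norm of $\mathbf B$ need not be small.

#### B.2 The proxies

Fix a sequence of smooth compactly supported functions that is dense, in the $C^1$ norm, among the functions in (5). Let $\varphi$ be its first member for which $(\mathbb E\varphi')^2>J\mathbb E\varphi^2+2$ under the empirical distribution in Lemma 2 c).

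Since $\mathcal I>J$ and functions can be rescaled, some member satisfies the population inequality with 3 in place of 2. So, w.h.p., $\varphi$ belongs to a fixed finite set, and $\mu=\mathbb E\varphi'(\varepsilon_{it})$ satisfies $\mu^2\ge J\mathbb E\varphi^2(\varepsilon_{it})+1$.

From now on we condition on the pilot block and on $\{F_t\}$, and treat $\hat W$ and $\varphi$ as nonrandom. By the ergodic theorem, the sample moments of the factors converge on every block, and $\sum_{t\le T}|F_t|^4=O(T)$.

Put $g(x)=x-\varphi(x)/\mu$. Since $\operatorname{Var}(\varepsilon_{it}-g(\varepsilon_{it}))\le1/J$, the correlation of $g(\varepsilon_{it})$ with $\varepsilon_{it}$ is at least $b$. Draw independent standard normals $\varsigma_{it}$, and choose $a_1,a_2\ge0$ so that

$$\zeta_{it}=a_1\big(g(\varepsilon_{it})-\mathbb Eg(\varepsilon_{it})\big)+a_2\varsigma_{it}$$

has unit variance and covariance $b$ with $\varepsilon_{it}$. The constants $\mu,a_1,a_2$ depend continuously on expectations of bounded continuous functions. Lemma 2 c) therefore provides consistent estimates of them.

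Define $Z_{it}$ as $\hat a_1(y_{it}-\varphi(y_{it})/\hat\mu)+\hat a_2\varsigma_{it}$, minus its time average over the centering block. Let $\nu$ be the average of $\zeta_t$ over that block. Then $|\nu|\le C$ w.h.p., and $u'\nu\overset p\to0$ for nonrandom unit vectors $u$.

**Lemma 3:** *On each later block, the array with columns $Z_t-(\zeta_t-\nu)$ has norm $o_p(\sqrt n)$.*

*Proof.* By (T1), it suffices to show that the array $\varphi(y)-\varphi(\varepsilon)-\mu(y-\varepsilon)$ over the blocks after the pilot is within $o_p(\sqrt n)$ of an array with identical columns.

*Removing the factors.* Write $s_t=y_t-\varepsilon_t-\xi_t$. Deleting $\xi$ changes entry $(i,t)$ by

$$(\varphi'(\varepsilon_{it})-\mu)\xi_{it}+O(|s_{it}\xi_{it}|+\xi_{it}^2).$$

The second term has Frobenius norm $O_p(\eta\sqrt n+1)$. The first is a finite sum of centered i.i.d. arrays, multiplied on the left by diagonal matrices of norm $O(n^{-1/2})$ and on the right by diagonal matrices of norm $O(T^{1/4})$. Both terms are negligible.

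*The covariance of the remainder.* Truncate $\mathbf B$ at lag $\ell$, fix a date, and stack the relevant shocks in $\boldsymbol\varepsilon$, with the current ones first. Thus $s=\mathbf B\boldsymbol\varepsilon$. Put

$$R_i=\varphi(\varepsilon_i+s_i)-\varphi(\varepsilon_i)-\mu s_i,\qquad\pi_i=\varphi'(\varepsilon_i+s_i)-\mu.$$

For a unit vector $v$, let $q_j=\sum_i|v_i|\mathbf B_{ij}^2$, and set $v_j=0$ for $j>n$. A superscript $(j)$ means that $\boldsymbol\varepsilon_j$ is set to zero. Taylor's formula gives

$$v'(R-R^{(j)})=v_j(R_j-R_j^{(j)})+\boldsymbol\varepsilon_j\sum_{i\ne j}v_i\mathbf B_{ij}\pi_i^{(j)}+O(\boldsymbol\varepsilon_j^2q_j),$$

where the first term is absent for $j>n$. That term has $L^2$ norm $O(\eta|v_j|)$. The sum is independent of $\boldsymbol\varepsilon_j$, and differs from $\sum_iv_i\mathbf B_{ij}\pi_i$ by $O(|\boldsymbol\varepsilon_j|q_j+\eta|v_j|)$. By (T2),

$$\operatorname{Var}(v'R)\lesssim\eta^2+\sum_jq_j^2+\sum_j\mathbb E\Big(\sum_iv_i\mathbf B_{ij}\pi_i\Big)^2.$$

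Cauchy–Schwarz gives $\sum_jq_j^2\le\eta^2\|\mathbf B\|^2$. In the last sum, write $\pi_i=(\varphi'(\varepsilon_i)-\mu)+O(|s_i|)$. The first part contributes $O(\eta^2)$ by independence, and the second contributes $O(\eta^2\|\mathbf B\|^2)$. Hence $\|\operatorname{Cov}R\|\lesssim\eta^2$.

*The operator norm.* We have $|R_t|\lesssim|s_t|$, and both the mean and the variance of $|s_t|^2$ are $O(n\eta^2)$. Consequently $\mathbb E\max_t|R_t-\mathbb ER_t|^2\lesssim n\eta$. Apply (T3) in each of $\ell+1$ residue classes of dates and add the bounds. The expected squared norm of the centered array is $O(n\eta^2+n\eta\ell\log n)=o(n)$. ∎

We now condition on the centering block as well.

**A reduction.** On a block, the arrays $X$, $y$ and $\zeta$ are linear in the shocks, the proxies $\zeta_{it}$ and the factors. Drop all lags beyond a large fixed $\rho$. Truncate the pairs $(\varepsilon_{it},\zeta_{it})$ and restore their mean and covariance by an affine map. Truncate and recenter $F_t$.

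By (T1), these operations change the arrays, w.h.p., by an arbitrarily small multiple of $\sqrt n$ in norm. They also change the population moments arbitrarily little. The limits in Lemmas 4 and 6 are stable under such changes, so in proving them we may assume finitely many lags and bounded variables.

#### B.3 A small space that overlaps with the loadings

Define the $n\times2$ matrices

$$\hat\Xi_t=\big[\sqrt J(y_t-bZ_t),\ Z_t\big],\qquad\Xi_t^0=\big[\sqrt J(\varepsilon_t-b\zeta_t),\ \zeta_t\big].$$

Let $\Xi_t$ be $\hat\Xi_t$ with $\zeta_t-\nu$ in place of $Z_t$. The rows of $\Xi^0_t$ are i.i.d. with covariance $I_2$.

For a symmetric $2\times2$ matrix $K$, let $\Sigma(K)$ be the population mean of $\Xi_tK\Xi_t'$. It is taken over shocks and factors, with $\hat W$ and $\nu$ fixed. By (9),

$$\begin{aligned}\Sigma(K)={}&(\operatorname{tr}K)I_n+K_{11}\big(B_0+B_0'+J\mathbf B\mathbf B'+J\operatorname{Var}\xi_t\big)\\&+K_{12}\sqrt{J-1}\,(B_0+B_0')+l(K)\nu\nu',\end{aligned} \tag{10}$$

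where $l$ is a linear functional. In particular, $\|\Sigma(K)-(\operatorname{tr}K)I_n\|_F=o(\sqrt n)$ for bounded $K$.

Choose $\gamma_0$ with $c'/\chi<\gamma_0<\sqrt{c'/\chi}$. Since $\gamma_0<1$, the matrix $I_2+\gamma_0\Delta$ is positive definite. Put

$$N=\Delta(I_2+\gamma_0\Delta)^{-1},\qquad K(\gamma)=N(I_2-\gamma N)^{-1},\qquad x(\gamma)=\frac{c'}\gamma+\operatorname{tr}K(\gamma).$$

Then $K(\gamma_0)=\Delta$. Let $Q=m^{-1}\sum_t\Xi_tN\Xi_t'$ be the average over the $m$ dates of the main block, and define $\hat Q$ from $\hat\Xi_t$ in the same way. Lemma 3 gives $\|\hat Q-Q\|\overset p\to0$.

**Lemma 4:** *For $\operatorname{Im}z>0$, the equation $x(\gamma)=z$ has a unique solution $\gamma(z)$ with negative imaginary part. Put $G=(zI_n-Q)^{-1}$ and $\mathcal K(z)=zI_n-\Sigma(K(\gamma(z)))$. For bounded nonrandom vectors $v_1,v_2$,*

$$m^{-1}\operatorname{tr}G\overset p\to\gamma(z),\qquad v_1'G\mathcal K(z)v_2-v_1'v_2\overset p\to0.$$

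*Proof.* We adapt the usual resolvent proof of the Marchenko–Pastur equation. After the reduction, $\|\Xi_t\|_F^2\lesssim m$. Let $G_t$ be the resolvent with the dates $|s-t|\le\rho$ removed. Sums over $s$ run over these dates. The matrix $G_t$ is independent of the shocks dated $t-\rho,\dots,t$, and hence of $\Xi_t$. Also,

$$G-G_t=m^{-1}\sum_sG\Xi_sN\Xi_s'G_t=m^{-1}\sum_sG_t\Xi_sN\Xi_s'G. \tag{11}$$

Thus $\operatorname{tr}(G-G_t)=O(1)$, and by (T2), $m^{-1}\operatorname{tr}G$ concentrates around its mean $\gamma_n$. Since $\|Q\|$ is bounded w.h.p., $\operatorname{Im}\gamma_n$ is negative and bounded away from zero. Therefore $(I_2-\gamma_nN)^{-1}$ is bounded.

For $|s-t|\le\rho$, put $\mathcal E_{st}=m^{-1}\Xi_s'G_t\Xi_t-1_{\{s=t\}}\gamma_nI_2$. These matrices are bounded, and $\max\|\mathcal E_{st}\|\overset p\to0$. Indeed, $\|\Xi_t-\Xi^0_t\|_F^2$ has mean $o(m)$ and fourth central moment $O(m^2)$. Each entry of

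$$\Xi_s^{0\prime}G_t\Xi_t^0-1_{\{s=t\}}(\operatorname{tr}G_t)I_2$$

also has fourth moment $O(m^2)$. A union bound over the $O(m)$ pairs proves the claim.

Identity (11) gives

$$G\Xi_t(I_2-\gamma_nN)=G_t\Xi_t+\sum_sG\Xi_sN\mathcal E_{st}. \tag{12}$$

For a unit vector $v$, put $a_t(v)=|v'G\Xi_t|$. Then $a_t\lesssim\sqrt m$, and $m^{-1}\sum_ta_t^2$ is bounded in $L^2$. Moreover, $\mathbb E|v'G_t\Xi_t|^4=O(1)$. So (12) implies that $\max_ta_t^2/m\to0$ in probability and in $L^2$, uniformly in $v$. Using (11) twice,

$$|v_1'(G-G_t)v_2|\lesssim m^{-1}\sum_s\big(a_s^2(v_1)+a_s^2(v_2)\big).$$

Hence $\max_t\|\mathbb EG-\mathbb EG_t\|\to0$. By (T2),

$$\operatorname{Var}(v_1'Gv_2)\lesssim m^{-2}\,\mathbb E\sum_t\big(a_t^4(v_1)+a_t^4(v_2)\big)\to0.$$

Now substitute (12) into $v_1'GQv_2=m^{-1}\sum_tv_1'G\Xi_tN\Xi_t'v_2$. By Hölder's inequality, the terms containing $\mathcal E_{st}$ have expectation $o(1)$. Independence of $G_t$ and $\Xi_t$, with the ergodic theorem, yields $\mathbb E(GQ)=(\mathbb EG)\Sigma(K(\gamma_n))+o(1)$ in norm. Therefore

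$$(\mathbb EG)\big(zI_n-\Sigma(K(\gamma_n))\big)=I_n+o(1).$$

Taking traces and using (10), every limit point of $\gamma_n$ solves $x(\gamma)=z$.

It remains to prove uniqueness. Taking imaginary parts shows that a solution in the lower half-plane satisfies $\|K(\gamma)\|_F^2<c'/|\gamma|^2$. Two distinct solutions would satisfy $\operatorname{tr}K(\gamma_1)K(\gamma_2)=c'/(\gamma_1\gamma_2)$, contradicting Cauchy–Schwarz. ∎

Put $x_0=x(\gamma_0)$ and $\mathcal K_0=x_0I_n-\Sigma(\Delta)$. Let the columns of $V$ be orthonormal eigenvectors of $\hat Q$ for all eigenvalues above $x_0$. Let $\mathcal U$ be the span of $q$ leading eigenvectors of $\hat W_0L\Omega L'\hat W_0'$.

**Lemma 5:** *The matrix $V$ has $o_p(n)$ columns. W.h.p., $|V'\mathcal K_0u|\ge\kappa$ for all unit vectors $u\in\mathcal U$.*

*Proof.* The eigenvalues $\lambda_1,\lambda_2$ of $N$ are below $1/\gamma_0$. The function

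$$\gamma^2x'(\gamma)=-c'+\sum_j\Big(\frac{\gamma\lambda_j}{1-\gamma\lambda_j}\Big)^2$$

increases on $(0,\gamma_0]$ and equals $-c'+\gamma_0^2\chi<0$ at $\gamma_0$. So $x'<0$ on $(0,\gamma_1)$ for some $\gamma_1>\gamma_0$.

The local inverses of $x$ map points just above $(x(\gamma_1),\infty)$ into the lower half-plane. They therefore coincide with $\gamma(z)$, which has real boundary values on that interval. By Stieltjes inversion, the limiting spectral distribution puts no mass on $[x_0,\infty)$. This is the argument of Silverstein and Choi (1995), and it proves the first claim.

Let $u\in\mathcal U$ be a unit vector and put $\theta=u'B_0u$. We have $\operatorname{Var}\xi_t\succeq\hat W_0L\Omega L'\hat W_0'$, $|\mathbf B'u|^2\ge\theta^2$ and $u'\nu=o_p(1)$. By (10) and Lemma 2 a),

$$u'\Sigma(\Delta)u-\operatorname{tr}\Delta=\operatorname{tr}\big(\Delta\,\Delta(s,\theta)\big)+o_p(1)$$

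for some $s\ge2\theta+J\theta^2+Jd_0$. Lemma 1 now gives

$$u'\mathcal K_0u\le-\kappa_0+o_p(1),\qquad\kappa_0=\chi-c'/\gamma_0>0.$$

Take $z=x_0+\mathrm i\omega$ with $\omega>0$ small and fixed. The matrix $H=\mathcal K(z)-\mathcal K_0$ has norm at most $C\omega$. Applying Lemma 4 twice,

$$(\mathcal K_0u)'G(\mathcal K_0u)=u'\mathcal K_0u-u'Hu+u'HGHu+o_p(1).$$

The errors are uniform in $u$ because $\mathcal U$ has fixed dimension. Since $\|G\|\le1/\omega$, the real part is at most $-\kappa_0+C\omega+o_p(1)$.

The same bound holds for the resolvent of $\hat Q$. By its spectral decomposition, the real part is then at least $-|V'\mathcal K_0u|^2/(2\omega)$. Choosing $\omega$ with $C\omega\le\kappa_0/2$ proves the second claim. ∎

#### B.4 Subtracting the spillovers

Call a random matrix *admissible* for a set of check blocks if it has $n$ rows, $o_p(n)$ columns and norm $O_p(1)$, and does not depend on the shocks or artificial normals dated in those blocks.

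**Lemma 6:** *Let $\hat S$ be the average over a check block of the outer product of two of $X_{t+j}$ (with $j$ fixed), $y_t$ and $Z_t$, repetition allowed. Let $S$ be its population counterpart, with $\zeta_t-\nu$ in place of $Z_t$. Then $\|\hat S\|\le C$ w.h.p., and $\|U_1'(\hat S-S)U_2\|\overset p\to0$ for admissible $U_1,U_2$.*

*Proof.* The norm bound follows from Lemma 3 and (T1). For the second claim, condition on $U_1,U_2$ and use the reduction.

Consider a product of two shock or proxy vectors at fixed lags, paired with fixed unit directions. Within each of finitely many residue classes of dates, the summands are independent and uniformly subexponential. By Bernstein's inequality, a fixed deviation of their average has probability exponentially small in $n$. A union bound over $1/4$-nets, of size $e^{o(n)}$, handles these terms.

Products of a shock or proxy vector with a factor or a constant have, after multiplication by $U_1'$ and $U_2$, expected squared Frobenius norm $o(n)/T$. The remaining terms converge by the ergodic theorem. ∎

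Fix an integer $r$. For a pair of check blocks, let $\hat A_j$ and $\tilde A_j$ be the averages of $b^{-1}X_{t+j}Z_t'$ over the first and the second block. Let $\hat\Sigma_X$ be the average of $X_tX_t'$ over the first. Put

$$\hat\Gamma=\hat\Sigma_X-\sum_{j=0}^r\hat A_j\tilde A_j',\qquad\Gamma_r=LL'+\sum_{j>r}A_jA_j'.$$

The population counterpart of both $\hat A_j$ and $\tilde A_j$ is $A_j$. Apply Lemma 6 to the second block and then to the first. For $U_1,U_2$ admissible for the pair, this gives

$$\|U_1'(\hat\Gamma-\Gamma_r)U_2\|\overset p\to0. \tag{13}$$

Also $\|\Gamma_r-LL'\|\le C\beta$, where $\beta=e^{-2r/M}$. The constants $C$ and $\kappa$ below do not depend on $r$.

*The number of factors.* Let $\hat{\mathcal K}$ be $x_0I_n$ minus the average of $\hat\Xi_t\Delta\hat\Xi_t'$ over check block 1. Put $Y=\hat W_0'\hat{\mathcal K}V$. By Lemma 6, $\|Y\|\le C$ w.h.p. and

$$Y'L=V'\mathcal K_0\hat W_0L+o_p(1).$$

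Since $\Omega\preceq I_k$, the matrix $\hat W_0LL'\hat W_0'$ dominates $d_0-o(1)$ times the projection on $\mathcal U$. By Lemma 5, $Y'LL'Y$ has, w.h.p., at least $q$ eigenvalues above a constant $\kappa$. Its rank is at most $k$.

Let $\hat\Psi$ be the symmetric part of $Y'\hat\Gamma Y$, computed from check blocks 2 and 3. Let $\hat k$ be the number of its eigenvalues above $\kappa/2$. By (13), $\|\hat\Psi-Y'LL'Y\|\le C\beta$ w.h.p. This proves i) for large $r$.

*Loadings.* Suppose $q=k\ge1$. Let $\hat U$ and $\hat\Lambda$ contain the $\hat k$ leading eigenvectors and eigenvalues of $\hat\Psi$, and put $\tilde Y=Y\hat U\hat\Lambda^{-1/2}$. W.h.p., $\|\tilde Y\|\le C$ and $\|\tilde Y'LL'\tilde Y-I_k\|\le C\beta$. The polar decomposition of $L'\tilde Y$ therefore gives an orthogonal $O$ with

$$\|\Gamma_r\tilde Y-LO\|\le C\beta.$$

Let $\hat L_1$ and $\hat L_2$ be $\hat\Gamma\tilde Y$ computed from check blocks 4, 5 and 6, 7, respectively. Their norms are bounded w.h.p. by a constant that depends on $r$. Set $\hat L=\hat L_1$ and $\hat D=\hat L_2'\hat L_1$. By (13),

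$$L'\hat L=L'\Gamma_r\tilde Y+o_p(1),\qquad\hat D=\tilde Y'\Gamma_r^2\tilde Y+o_p(1).$$

This proves ii) for large $r$.

*Factors.* Let $\mathcal T_2$ be the dates of check blocks 4 and 5, and let $\mathcal T_1$ be all other dates. For $t\in\mathcal T_j$, set $\hat F_t'=X_t'\hat L_j\hat D^{-1}$. The inverse is bounded w.h.p. because $L'L\succeq d_0M^{-2}I_k$. This gives the norm bound in iii).

Put $U_j=T^{-1}\sum_{t\in\mathcal T_j}X_tF_t'$. By the decay of the $A_j$, shocks dated in $\mathcal T_2$ contribute $O_p(n^{-1/2})$ to $U_1$. Apart from this contribution, $U_j$ is admissible for the blocks of $\hat L_j$. Hence

$$T^{-1}F'\hat F=(U_1+U_2)'\Gamma_r\tilde Y\hat D^{-1}+o_p(1).$$

We have $\|U_1+U_2\|\le C$ w.h.p. and $(U_1+U_2)'L=L'L+o_p(1)$. So the right side is within $C\beta$ of $O$ w.h.p. Since $F'F/T\to I_k$, this proves iii). ∎

### C. Proof of Theorem 2

The notation in this part is independent of Part B. We use the second moment method with conditioning, as in Perry et al. (2018).

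#### C.1 The prior

Apply Lemma 1 with $J=\mathcal I$. There is a $\theta$ such that

$$\Delta=\Delta(2\theta+\mathcal I\theta^2+\mathcal Id,\ \theta)$$

has $\chi=\operatorname{tr}\Delta^2<c$. This is an open condition, so we may also require $\theta\ne-1$ and $(1+\theta)^2+d\ne1$. As before, $I_2+\Delta$ is positive definite.

Fix a small $\delta>0$ and then a large $K$, both specified below. Let $w$ be a standard normal vector conditioned on $\max_i|w_i|\le K$ and $|w|^2\ge(1-\delta)n$. Put $u=w/|w|$. Given the first condition, the second holds w.h.p.

We have $\|u\|_\infty\lesssim n^{-1/2}$, and the signs of the $u_i$ are independent and uniform given their absolute values. Since $W_0=I_n-\theta(1+\theta)^{-1}uu'$, Assumptions 1–3 hold for some $M$. Also $\|\bar W-I_n\|\to0$, so the strength is $d+o(1)$.

Two independent draws $u,v$ satisfy

$$P(|u'v|\ge x)\le e^{n\delta_K+o(n)}(1-x^2)^{n/2}\quad\text{for fixed }x\in(0,1), \tag{14}$$

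$$P(|u'v|\ge x)\lesssim e^{-(1-3\delta)nx^2/2}\quad\text{for }0\le x\le\sqrt\delta, \tag{15}$$

where $\delta_K\to0$ as $K\to\infty$. For (14), compare the prior with the uniform distribution on the sphere. For (15), note that the product of two independent truncated normals has moment generating function at most $(1-t^2)^{-1/2}$, and apply Chernoff's bound with $t=(1-\delta)x$.

#### C.2 Reduction to a bivariate statistic

Put $b=\sqrt{1-1/\mathcal I}$ and

$$\omega(x)=\Big(\frac{\psi(x)}{\sqrt{\mathcal I}},\ \frac{x-\psi(x)/\mathcal I}{b}\Big)',\qquad S_u(x)=\sum_iu_i\omega(x_i).$$

Integration by parts shows that $\omega(\varepsilon_{it})$ has mean zero and covariance $I_2$, and that its derivative has mean $(\sqrt{\mathcal I},0)'$. We have $u'x=\iota(S_u(x))$, where $\iota(S)=S_1/\sqrt{\mathcal I}+bS_2$.

Write (7) as $X_t=\varepsilon_t+\sigma_tu$, with $\sigma_t=\theta u'\varepsilon_t+\sqrt dF_t$. Let $\phi_d$ be the $N(0,d)$ density. Given $u$, the density of $(X_t,\sigma_t)$ is

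$$\prod_if(x_i-\sigma u_i)\,\phi_d\big((1+\theta)\sigma-\theta u'x\big)=\prod_if(x_i)\,\mathsf k(S_u(x),\sigma)\,e^{r}, \tag{16}$$

where the equality defines $r$, and

$$\mathsf k(S,\sigma)=e^{\sigma\sqrt{\mathcal I}S_1-\mathcal I\sigma^2/2}\,\phi_d\big((1+\theta)\sigma-\theta\iota(S)\big).$$

Now take $S^0\sim N(0,I_2)$, $\sigma=\theta\iota(S^0)+\sqrt dF_t$ and $S=S^0+(\sqrt{\mathcal I}\sigma,0)'$. Then $\operatorname{Var}S=I_2+\Delta$, and the density of $(S,\sigma)$ is the standard normal density of $S$ times $\mathsf k(S,\sigma)$. Consequently $\Lambda(S)=\int\mathsf k(S,\sigma)\,d\sigma$ is the likelihood ratio of $N(0,I_2+\Delta)$ to $N(0,I_2)$.

Under $P_1$, Taylor expansion around $\varepsilon_t$ gives

$$r_t=-\frac{\sigma_t^2}2\sum_iu_i^2\big(\psi'(\varepsilon_{it})-\mathcal I\big)-\frac{\sigma_t^3}3\sum_iu_i^3\psi''(\varepsilon_{it})+O(\sigma_t^4/n).$$

Given $u$, the first term has mean $O(\sum_iu_i^4)=O(1/n)$. By Hölder's inequality and $\bar q>4$, its second moment is also $O(1/n)$. The second term has expected absolute value $O(|\sum_iu_i^3|+1/n)$, and random signs give $\mathbb E|\sum_iu_i^3|=O(1/n)$. Hence

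$$\sum_tr_t=O_p(1). \tag{17}$$

Similarly,

$$S_u(X_t)=S_u(\varepsilon_t)+\sigma_t\big((\sqrt{\mathcal I},0)'+o_p(1)\big),$$

where the multiplier of $\sigma_t$ is bounded. Thus $S_u(X_t)$ has bounded fourth moments and converges in distribution to $N(0,I_2+\Delta)$, uniformly in $u$. We write $\mathbb E_\Delta$ for expectation under this limit.

Choose $a>0$ with $(1/2-a)\bar q>2$. Below we select finitely many bounded continuous functions $h_j$ and a number $\kappa>0$. Let $\mathcal G_u$ be the event that

$$\max_{i,t}|X_{it}|\le n^{1/2-a},\qquad\max_t|S_u(X_t)|\le\log n,$$

$$T^{-1}\sum_t(\log\Lambda-h_j)(S_u(X_t))\le\mathbb E_\Delta(\log\Lambda-h_j)+\kappa\quad\text{for all }j.$$

Then $P_1(\mathcal G_u)\to1$. The first condition follows from a union bound. The second follows from Bernstein's inequality after truncating the shocks, and the third from Chebyshev's inequality.

Put $\mathcal L=\mathbb E_u\big[1_{\mathcal G_u}\prod_t\Lambda(S_u(X_t))\big]$. For an event $\mathcal A$ determined by the data and any $R$, (16) gives

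$$P_1(\mathcal A)\le P_1(\mathcal G_u^c)+P_1\Big(\sum_tr_t>R\Big)+e^R\big(P_0(\mathcal A)\,\mathbb E_0\mathcal L^2\big)^{1/2}.$$

By (17), part i) follows if $\mathbb E_0\mathcal L^2=O(1)$. This second moment is the average, over independent $u$ and $v$, of

$$\mathcal M(u,v)=\mathbb E_0\Big[1_{\mathcal G_u\cap\mathcal G_v}\prod_t\Lambda(S_u(X_t))\Lambda(S_v(X_t))\Big].$$

We split the average according to $\rho=u'v$. Write $\mathbb E_\rho$ for expectation over jointly Gaussian standard vectors $S,\tilde S\in\mathbb R^2$ with cross-covariance $\rho I_2$.

#### C.3 Overlaps with $\rho^2\ge\delta$

Define

$$\Psi(\rho,h)=2\mathbb E_\Delta(\log\Lambda-h)+\log\mathbb E_\rho e^{h(S)+h(\tilde S)}.$$

Use coordinates in which $\Delta=\operatorname{diag}(\lambda_1,\lambda_2)$. Take $h(S)=\frac12\sum_lx_lS_l^2/(1+x_l)$, with $x_l>-1$ and $|x_l\rho|<1$. Gaussian integration gives

$$\Psi(\rho,h)=\sum_l\Big\{y_l-1-\log y_l-\tfrac12\log(1-x_l^2\rho^2)\Big\},\qquad y_l=\frac{1+\lambda_l}{1+x_l}. \tag{18}$$

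If $-1<\lambda_l\le0$, choose $x_l=\lambda_l$. By convexity, the $l$-th term is at most $-\frac12\lambda_l^2\log(1-\rho^2)$.

If $\lambda_l>0$, choose $x_l=\lambda_l/\sqrt{1+\lambda_l^2\rho^2}$. Then $1\le y_l\le\sqrt{1+\lambda_l^2\rho^2}$, so the term is at most $\sqrt{1+\lambda_l^2\rho^2}-1\le\lambda_l^2\rho^2/2$.

Thus, for $0<|\rho|<1$,

$$\Psi(\rho,h)\le-\tfrac\chi2\log(1-\rho^2)<-\tfrac c2\log(1-\rho^2).$$

The strict inequality survives capping each $S_l^2$ at a large constant, which makes $h$ bounded. Near $|\rho|=1$, take $h=0$.

By continuity and compactness, $[\sqrt\delta,1]$ is covered by finitely many intervals with left endpoints $\rho_j\in(0,1)$. Each has an even, bounded, continuous $h_j$ such that

$$\Psi(\rho,h_j)\le-\tfrac c2\log(1-\rho_j^2)-4\kappa$$

whenever $|\rho|$ lies in the interval. Here $\kappa>0$ does not depend on $K$.

The last condition in $\mathcal G_u\cap\mathcal G_v$ and the central limit theorem give, uniformly in $u,v$,

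$$\mathcal M(u,v)\le\exp\{T(\Psi(\rho,h_j)+2\kappa+o(1))\}.$$

By (14), each interval contributes at most $\exp\{-2\kappa T+n\delta_K+o(n)\}$. This tends to zero for large $K$.

#### C.4 Overlaps with $\rho^2<\delta$

Multiply $\Lambda$ by a smooth cutoff that equals one for $|S|\le\log n$ and zero for $|S|\ge2\log n$. Call the result $\tilde\Lambda$, and put $\Phi(S,\tilde S)=\tilde\Lambda(S)\tilde\Lambda(\tilde S)$. There is a $\vartheta<1$, depending only on $\Delta$, such that all derivatives of $\Phi$ up to order six are $O(e^{\vartheta|\cdot|^2/2})$. They vanish outside the ball of radius $3\log n$.

Let $x_i$ be i.i.d. with density $f$, conditioned on $|x_i|\le n^{1/2-a}$. Then

$$\mathcal M(u,v)\le\Big[\mathbb E\,\Phi\Big(\sum_i(u_i,v_i)'\otimes\omega(x_i)\Big)\Big]^T.$$

Following Lindeberg's method, replace the $\omega(x_i)$ one at a time by standard normal vectors conditioned to have norm at most $n^{1/2-a}$. Both kinds of vectors have mean $O(n^{-3/2})$, second moment $I_2+O(1/n)$ and bounded fourth moments. Every summand is $O(n^{-a})$.

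Any intermediate sum $Y$, with or without omitted terms, therefore satisfies

$$\log\mathbb Ee^{t'Y}\le(1+|\rho|+o(1))|t|^2/2+o(1)\qquad\text{for }|t|\le4\log n.$$

Take $\delta$ so small that $\vartheta(1+\sqrt\delta)<1$. Chernoff's bound, applied on a fine net of directions, shows that $\mathbb E[e^{\vartheta|Y|^2/2}1_{\{|Y|\le4\log n\}}]=O(1)$. So the derivatives of $\Phi$ in the Taylor expansions, including those in the remainders, have bounded expectations.

Terms of orders one, two and four contribute $O(1/n)$ in total. For order three, apply the same replacement argument to each third derivative of $\Phi$. Its expectation at any intermediate sum differs from that at the final sum by $O(n^{-1/2})$. The third-order terms thus contribute $O(\Theta+1/n)$, where

$$\Theta=\sum_{j=0}^3\Big|\sum_iu_i^jv_i^{3-j}\Big|.$$

The expectation at the final sum is at most $1+o(1/n)$ times

$$\mathbb E_\rho\Lambda(S)\Lambda(\tilde S)=\prod_l(1-\lambda_l^2\rho^2)^{-1/2}.$$

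Fix $\chi<c_1<c_2<c$. For small $\delta$, this product is at most $e^{c_1\rho^2/2}$, and $c_2<(1-3\delta)c$. Hence

$$\mathcal M(u,v)\lesssim\exp\{Tc_1\rho^2/2+O(T\Theta)\}.$$

Given the absolute values of the coordinates, each sum in $n\Theta$ is a Rademacher sum of bounded variance. So $T\Theta$ has bounded exponential moments of every order. By (15), $\mathbb E[e^{Tc_2\rho^2/2}1_{\{\rho^2<\delta\}}]=O(1)$. Hölder's inequality now bounds the contribution of small overlaps, which proves i).

#### C.5 Estimation

*Loadings.* Since $\chi<c$, we may choose the prior so that contiguity holds for a longer sample, with $\lfloor\delta'T\rfloor$ extra dates for some $\delta'>0$. Let $\hat u$ be any unit-length estimator, possibly randomized, based on the first $T$ dates.

The average of $(\hat u'X_t)^2$ over the extra dates tends to one under $P_0$, and hence under $P_1$. But under $P_1$ it equals

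$$1+(\hat u'u)^2\big((1+\theta)^2+d-1\big)+o_p(1).$$

Therefore $\hat u'u\overset p\to0$.

*Factors.* Let $\Pi$ be the posterior of $u$ given $X_3,\dots,X_T$. A draw from $\Pi$ is a randomized estimator. Consequently, two independent draws $u,v$ from $\Pi$ satisfy $u'v\overset p\to0$.

Given $u$ and $F_t=z$, the likelihood ratio of one observation relative to $P_0$ is

$$l_{u,z}(x)=\frac1{|1+\theta|}\prod_i\frac{f(x_i-\sigma u_i)}{f(x_i)},\qquad\sigma=\frac{\theta u'x+\sqrt d\,z}{1+\theta}.$$

Under $P_0$ it equals

$$|1+\theta|^{-1}\exp\{\sigma\sqrt{\mathcal I}S_1-\mathcal I\sigma^2/2\}+o_p(1),\qquad S=S_u(x),$$

uniformly in $u$. The leading term is a continuous function of $S$. It is the corresponding likelihood ratio in the Gaussian model of C.2, so it has mean one under $N(0,I_2)$.

Fix $z_1,z_2$, and consider

$$\int\min\{l_{u,z_1}(x_1)l_{u,z_2}(x_2),R\}\,\Pi(du).$$

Its variance under $P_0$ tends to zero in probability, because $S_u$ and $S_v$ are asymptotically independent when $u'v\to0$. Its limiting mean tends to one as $R\to\infty$. The uncapped integral is at least as large and has mean one, so it tends to one in $L^1$.

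It follows that $(F_1,F_2)$ is asymptotically independent of the whole data matrix $X$ in total variation. Since $F_1F_2$ has all moments, $\mathbb E(F_1F_2\mid X)\to0$ in $L^2$. By exchangeability of the dates, every unit-length $\hat F$ satisfies

$$\mathbb E(\hat F'F)^2\le\mathbb E\|\mathbb E(FF'\mid X)\|_F\le\big(3T+o(T^2)\big)^{1/2}=o(T).$$

This proves ii). ∎
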